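# Crossing Random Minefields with Reloading Traps

Claude

*Autonomous unpublished manuscript*

## Abstract

In the routing model of Kaczmarczyk, Schierreich, Tanujaya and Xu, identical assets cross a graph in which a trap eliminates one asset and then needs time to reload. We ask how dense the traps must be to stop a fleet of any size, when the planner knows the map and may wait. We first study the $n\times n$ grid, entered along one side, whose vertices are independently safe with probability $\theta$. There is a constant $0<\theta^*<0.293$ such that, with high probability, the smallest common reload time that permits a crossing is bounded for $\theta>\theta^*$ and is $(\mu(\theta)+o(1))\,n/\ln n$ for $\theta<\theta^*$. Both $\theta^*$ and $\mu(\theta)>0$ are defined by static optimization problems over connected sets, and $\mu(0)=1$. We also prove that in every graph a crossing requires a connected set, containing the start and the target, in which almost half of the vertices are safe. The additive error is proportional to the largest reload time times the degree of the start.

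## 1 Introduction

A relief agency must get a robot across a wide strip of guarded land. It can build as many robots as it likes and has no deadline. Each guard post destroys a robot that arrives and is then out of action for a while. Some places are unguarded, and a robot can hide there indefinitely. How many guard posts does it take to stop the agency?

Kaczmarczyk et al. [10] introduced such reloading traps and studied the complexity of maximizing the number of survivors from a given fleet. Our question concerns the terrain itself. If traps never reload, no density is enough, because the planner can clear a path. With finite reload times, a long path closes again before the planner can finish it.

The planner can respond by leaving assets on safe vertices for a later expedition to collect. A safe vertex then contributes one asset and a trap costs one. This suggests that what matters is whether some large connected region has more safe vertices than traps. It is not clear that this count is right. A single sacrifice lets many assets pass, traps can be triggered in advance, and inactive traps can store assets too. We show that the count does give the exact threshold, and that this threshold stays put as the reload time grows from a large constant to almost $n/\ln n$.

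**Our Contribution.** Let the vertices of the $n\times n$ grid be independently safe with probability $\theta$, and traps otherwise. Assets enter on the left side and must leave on the right. Let $c^*$ be the smallest common reload time at which some finite fleet gets an asset across. We prove that, with high probability,

$$
c^*=\begin{cases}O(1)&\text{if }\theta>\theta^*,\\[2pt] (\mu(\theta)+o(1))\,\dfrac{n}{\ln n}&\text{if }\theta<\theta^*.\end{cases}
$$

Here $\theta^*$ is the density at which the best large connected sets become half safe. It lies strictly between $0$ and $0.293$, far below the density of about $0.593$ needed for a trap-free path. The constant $\mu(\theta)$ is the least excess of traps over safe vertices, per column, of a connected set crossing a wide strip.

Theorems 1 and 2 give the strategies, and Theorem 4 gives the matching impossibility result. They also cover unequal reload times. Theorem 3 shows that the fraction one half is a barrier in every topology. Our plans may contain idle rounds, and we do not bound their fleets by a polynomial. The case $\theta=\theta^*$ remains open.

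Two statements about the random environment, marked with ★, are proved in Appendix A.

## 2 Related Work

**Hostile Environments.** The closest work is [10], which treats a fleet of given size on a worst-case topology and proves NP-hardness even on trees. Its batch gadget already uses safe vertices to assemble a convoy. It does not consider unlimited fleets or random traps, and we use none of its theorems. Ani et al. [1] study the complexity of motion planning with an unlimited source of robots in a different gadget model.

**Jeeps and Soldiers.** In the jeep problem [5, 11], depots or helper vehicles give a range that is logarithmic in the supply. Our logarithm has the same origin. Conway's solitaire army cannot advance five rows, as is shown with exponential weights (see [2]). We also use exponential weights, in both space and time. Our inequality holds for whole slabs of a random environment rather than for individual moves.

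**Greedy Lattice Animals.** Connected sets of maximum random weight were studied by Cox et al. [3] and by Gandolfi and Kesten [6]. Dembo, Gandolfi and Kesten [4] allowed negative weights and found a phase transition for the heaviest set in a box. We use their theorems and show that the same transition governs reloading traps. Our use of boxes containing heavy sets follows Hammond [9]. The constant $\mu$ is modelled on the time constant of first-passage percolation [8].

## 3 The Model

A *topology* is an undirected graph with a start $s$ and a target $t$. Every other vertex is either *safe* or a *trap*, and a trap $r$ has a *reload time* $c(r)\ge1$.

A *plan* moves finitely many assets, which are all on $s$ up to round $0$. In each round, every asset stays or moves to a neighbor. Assets never return to $s$ and never leave $t$. Every other vertex holds at most one asset per round.

Traps are initially active. An asset that is on an active trap $r$ in round $j$ is *eliminated* in that round and then disappears. It *triggers* $r$, which is inactive in rounds $j+1,\dots,j+c(r)$ and then active again. An asset is *alive* in the rounds before its elimination. A vertex $v\ne s$ is *reachable* if some plan has an alive asset on $v$, and $\operatorname{first}(v)$ is the earliest round in which this can happen. The topology is *passable* if $t$ is reachable.

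**Example 1.** Take a path $s,r_1,u_1,r_2,u_2,\dots,t$, where the $u_i$ are safe and the $r_i$ are traps with reload time $1$. Suppose that $u_1,\dots,u_i$ each hold an asset, and send a pair of assets from $s$. The pair loses its front member at each trap and gains a new one at each occupied safe vertex. Thus one asset arrives at $u_{i+1}$. It waits there while $u_1,\dots,u_i$ are refilled recursively. The path is therefore passable at every length.

**Remark 1.** As in the description and examples of [10], only an elimination starts a reload. Unlike [10], we allow rounds in which nothing moves, and we let a plan stop at any time. This only strengthens our impossibility results. If idle rounds are forbidden, our strategies still work after attaching to $s$ a path of two safe vertices and a trap, on which one extra asset paces and is finally sacrificed.

**Random minefields.** Let each site of $\mathbb Z^2$ be independently safe with probability $\theta$, and a trap otherwise. The topology $G_n(\theta)$ consists of the grid $[n]^2$, with $s$ adjacent to all of column $1$ and $t$ adjacent to all of column $n$. "With high probability" refers to $n\to\infty$ with $\theta$ fixed.

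An *animal* is a finite connected set of sites. The *deficit* of a set $X$ is
$$\operatorname{def}(X)=\operatorname{traps}(X)-\operatorname{safe}(X).$$
We use the following special case of [4, Theorems 2.1 and 3.2].

**Fact 1.** *The minimum deficit of an $m$-site animal containing the origin, divided by $m$, converges almost surely to a constant $\nu(\theta)$. If $\nu(\theta)<0$, there is $\kappa>0$ such that, almost surely, for all large $k$ the box $[k]^2$ contains an animal of deficit at most $-\kappa k^2$.*

Define $\theta^*=\sup\{\theta:\nu(\theta)>0\}$.

**Proposition 1 (★).** *We have $0<\theta^*\le1-1/\sqrt2$. Moreover, $\nu(\theta)>0$ for $\theta<\theta^*$ and $\nu(\theta)<0$ for $\theta>\theta^*$.*

For $\theta<\theta^*$, let $a_k$ be the minimum deficit of an animal in $\{0,\dots,k-1\}\times\mathbb Z$ that contains the origin and meets column $k-1$. Define
$$\mu(\theta)=\lim_{k\to\infty}\mathbb E[a_k]/k.$$
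In particular, $\mu(0)=1$.

**Lemma 1 (★).** *Let $\theta<\theta^*$ and $\varepsilon=\nu(\theta)/2$. The limit $\mu=\mu(\theta)$ exists and lies in $[\varepsilon,1]$. For every $\eta>0$ the following hold.*

1. *With high probability, every animal $X\subseteq[n]^2$ with at least $\ell_0=\lceil\ln^2n\rceil$ sites has $\operatorname{def}(X)\ge\varepsilon|X|$.*
2. *With high probability, every animal in $[n]^2$ that meets exactly $\ell=\lfloor\sqrt n\rfloor$ columns has deficit at least $(1-\eta)\mu\ell$.*
3. *There are integers $k,h$ with $\mathbb E[D^+]\le(1+\eta)\mu k$. Here $D$ is the minimum deficit of an animal in $\{0,\dots,k-1\}\times\{-h,\dots,h\}$ containing $(0,0)$ and $(k-1,0)$, and $D^+=\max(D,0)$.*

## 4 The Existence of Lean Plans

The results of this section hold in every topology. A plan ending in round $T$ is *lean for $v$* if one asset is alive on $v$ in round $T$, and every other asset is eliminated and thereby starts an inactive period during which an alive asset is on that trap.

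**Lemma 2.** *If a plan has an alive asset on $v$ in round $T$, then there is a lean plan for $v$ ending in round $T$. This remains true if the given plan may withdraw alive assets from the graph at any time.*

*Proof.* Stop the plan in round $T$ and mark the asset on $v$. Whenever a marked asset is alive on a trap, mark the asset that started the current inactive period. Delete all unmarked assets. No marked asset was withdrawn, since each one is either the final asset or eliminated.

By induction on the rounds, marked assets keep their fates. The inactive periods that they use are still started at the same times. The traps on which they are eliminated are still active, because no elimination has been added. ∎

We may therefore withdraw assets freely when proving reachability. We next show that reachable safe vertices can be used as depots simultaneously.

**Lemma 3 (Stocking).** *For every set $U$ of reachable safe vertices, some plan ends with one asset on each vertex of $U$, no other asset outside $s$, and all traps active.*

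*Proof.* For each $u\in U$, take a lean plan ending in round $\operatorname{first}(u)$. Any other safe vertex $u'$ that it visits has $\operatorname{first}(u')<\operatorname{first}(u)$. Run these plans in nonincreasing order of $\operatorname{first}(u)$, and let all traps reload after each one. No plan visits a vertex stocked earlier. ∎

**Lemma 4 (Sweeping).** *Let $B$ be a connected set avoiding $s$ and $t$, whose traps are active and have reload times at least $|B|^2$. Suppose that $B$ holds exactly $q$ assets, all on safe vertices. Within $|B|^2$ rounds and without leaving $B$, they can trigger $\min\{q,\operatorname{traps}(B)\}$ distinct traps. If $q>\operatorname{traps}(B)$, they can also bring an alive asset to any prescribed vertex of $B$.*

*Proof.* Repeatedly choose an asset and an untriggered trap at minimum distance within $B$. The interior of a shortest path between them contains no asset and no untriggered trap, so the asset can walk to the trap. If assets remain at the end, the one nearest to the prescribed vertex walks there. There are at most $|B|$ walks, each shorter than $|B|$, so no trap reloads meanwhile. ∎

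Finally, we set up the accounting for our impossibility results. Suppose that all reload times are at most $c$, and put $p=c+1$. For a lean plan ending in round $T$ and $i\ge0$, let $T_i=T-ip$ and define:

- $A_i$, the set of vertices other than $s$ that are occupied in some round of $[T_i,T]$;
- $e_i(X)$, the number of eliminations on $X$ in the rounds $(T_i,T]$;
- $I_i$, the number of assets still on $s$ in round $T_i$.

**Lemma 5.** *For every $i\ge0$:*

1. *$A_i$ is connected.*
2. *Every trap $u\in A_i$ has $e_{i+1}(u)\ge1$, and it holds an alive asset in at most $c\,e_{i+1}(u)$ rounds of $[T_i,T]$.*
3. *In round $T_i$, at most $e_{i+1}(X)-e_i(X)$ assets are alive on traps of $X$.*

*Proof.* The vertices other than $s$ that one asset visits during $[T_i,T]$ form a connected set. If the asset is eliminated in this interval, its last vertex is later visited by an asset that lives longer. Repeating this step leads to the final asset, which proves (1).

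An asset alive on a trap in round $j$ requires an elimination there in $[j-c,j-1]$. Each elimination provides at most $c$ such rounds. This gives (2) and (3). ∎

## 5 Crossing Strategies

A *platoon* of length $b$ consists of $b$ assets that leave $s$ in consecutive rounds and follow the same path without waiting. Eliminated members leave gaps. If all reload times are at least $b$, a platoon loses at most one member per trap. In particular, every vertex at distance less than $b$ from $s$ in $G_n(\theta)$ is then reachable.

Above the threshold, the planner can advance using nearby depots alone.

**Theorem 1.** *For every $\theta>\theta^*$ there is $c_0$ such that, with high probability, $G_n(\theta)$ is passable whenever all reload times are at least $c_0$.*

*Proof.* Tile $[k\lfloor n/k\rfloor]^2$ by $k\times k$ boxes. Call a box *good* if it contains an animal of deficit at most $-4k$. Boxes are good independently, and by Fact 1 with probability tending to $1$ as $k\to\infty$. Fix a large $k$. By the standard Peierls argument [7], with high probability a chain of side-adjacent good boxes joins the leftmost and rightmost columns of boxes.

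Set $c_0=(k^2+3k)^2$. Every vertex of the first box is reachable by a platoon. Suppose that every vertex of some box of the chain is reachable, and let $Y$ be its animal. Let $v$ lie in the next box, or, for the last box, be a nearest vertex of column $n$.

Join $Y$ to $v$ by a path $P$ with at most $3k$ vertices. Then $\operatorname{safe}(Y)>\operatorname{traps}(Y\cup P)$. Stock the safe vertices of $Y$ and apply Lemma 4 to $Y\cup P$. This shows that $v$ is reachable. By induction a vertex of column $n$ is reachable, and hence so is $t$. ∎

Below the threshold, every route loses assets. The planner must start on many routes and keep consolidating the survivors.

**Theorem 2.** *Let $\theta<\theta^*$ and $\zeta>0$. With high probability, $G_n(\theta)$ is passable whenever all reload times are at least $(1+\zeta)\mu(\theta)\,n/\ln n$.*

*Proof.* **Conception.** We send groups of $g$ platoons along parallel lanes. The first platoon opens its lane with help from depots, and the other $g-1$ pass without loss. We then regroup the survivors into fewer lanes. Each stage costs a $1/g$ fraction of the platoons, so almost $g\ln n$ stages are possible.

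**Construction.** Fix a small $\eta\in(0,1/4)$, let $g=\lceil1/\eta\rceil$, and take $k,h$ from Lemma 1(3). Put
$$R=\lfloor(1-2\eta)(g-1)\ln n\rfloor,\qquad m_0=\lceil n^{1-\eta}\rceil,\qquad w=(2h+1)(2Rg+1)m_0,$$
$$b=\lceil(1+4\eta)\mu n/R\rceil,\qquad \gamma=\lceil n^{2/3}\rceil,\qquad b'=b+3\gamma .$$
Then $Rw=o(b)$ and $gb'=(1+O(\eta))\mu n/\ln n$. For small $\eta$ and large $n$, all reload times therefore exceed $gb'$ by more than any fixed constant.

A *cell* is a translate of the rectangle in Lemma 1(3). Its *ports* are the translates of $(0,0)$ and $(k-1,0)$. By a fixed rule depending only on the cell's own sites, choose an animal attaining $D$ and a path in that animal between the ports. A *lane* is a horizontal sequence of adjacent cells. Their paths concatenate to the *path of the lane*.

The grid contains at most $n^3$ lanes. By Hoeffding's inequality, with high probability every lane, of any number $L$ of cells, satisfies the following.

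- **(L1)** The sum of $D^+$ over its cells is at most $(1+\eta)\mu kL+n^{0.6}$.
- **(L2)** The length of its path is within $n^{0.6}$ of its expectation, which depends only on $L$.

Assuming this, we prove by induction on $x$ that every vertex $v=(x,y)$ is reachable. A single platoon handles $x<b$. Otherwise, let $L$ be the largest integer with $R(w+kL)<x$. Then $L\ge1$ and $kL\le n/R$.

Suppose that $y\ge n/2$; the other case uses downward routes in place of upward ones. Stack $R+1$ *bands* of $w$ rows, numbered $0,\dots,R$ from the bottom, so that row $y$ is the top row of band $R$.

Stages $r=0,\dots,R-1$ occupy consecutive blocks of $w+kL$ columns, starting from column $1$. The first $w$ columns of stage $r$ form a *junction* leading from band $r$ to band $r+1$. The remaining columns contain disjoint lanes of $L$ cells in band $r+1$.

All platoons have length $b$, and each has an integer *index*. For every index in $J_r=[rg,\,2Rg-rg]$, stage $r$ receives $m_r$ platoons of that index on distinct rows of band $r$. For every $j$ with $[j,j+g-1]\subseteq J_r$, we use $\lfloor m_r/g\rfloor$ lanes. Each of them receives one platoon of each index $j,\dots,j+g-1$. By the choice of $w$, these lanes fit into the band.

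The platoon of index $j$ is the lane's *leader* and is withdrawn at the end of the lane. Unused platoons are also withdrawn. Thus every index in $J_{r+1}$ retains
$$m_{r+1}=(g-1)\lfloor m_r/g\rfloor\ge(1-1/g)m_r-g$$
platoons, on distinct rows.

In a junction, suppose that the platoons of one index arrive on rows $y_1<\dots<y_q$ and must enter lanes on rows $y'_1<\dots<y'_q$. The $l$-th platoon goes right to column $w+1-l$ of the junction, then up to row $y'_l$, and then right again. These $q$ routes are vertex-disjoint.

Before launching any platoon, stock $\min\{\operatorname{safe}(Y),\operatorname{traps}(Y)\}$ safe vertices of the chosen animal $Y$ in every cell that is used. They lie in columns before $x$, so Lemma 3 applies by induction. Just before a leader enters a cell, sweep its animal by Lemma 4. This takes $O(1)$ rounds, removes all assets from the cell, and leaves $D^+$ traps of the animal untriggered.

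**Correctness.** We first fix the timing. The *phase* of a platoon at a junction vertex $(x',y')$ is the round in which its front position arrives there, minus $x'+y'$. Here the front position may be a gap. Launch all platoons of index $i$ with phase $ib'$ plus a common constant.

Phases do not change inside a junction, since all moves there go right or up. By (L2), every lane adds the same amount to the phase, up to an error of $n^{0.6}$. The accumulated error is at most $Rn^{0.6}\le\gamma$. Hence platoons of different indices never collide, and the $g$ platoons of a lane pass each vertex of its path in order and within $gb'$ rounds. Platoons of equal index use disjoint routes.

We next count losses. A route through a junction has at most $3w$ vertices, so a platoon loses at most $3wR\le\eta b$ members in all junctions together. Inductively, followers lose nobody in lanes, so each leader enters its lane with at least $(1-\eta)b\ge(1+2\eta)\mu n/R$ members. By (L1), this is more than the number of traps left untriggered on its path.

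Consequently, each trap of the path is triggered either by the leader or $O(1)$ rounds before the leader arrives. It stays inactive until all $g$ platoons have passed, which completes the induction on stages.

Finally, $(1-1/g)^{g-1}\ge1/e$ gives
$$m_R\ge(1-1/g)^Rm_0-g^2\ge n^\eta-g^2\ge1 .$$
Keep one platoon after the last stage. It has at least $(1-\eta)b$ members and is within $Rk+w=o(b)$ steps of $v$, so it reaches $v$. ∎

## 6 Limits of Passability

We begin with a bound for arbitrary topologies. Example 1 shows that the fraction one half in it cannot be increased.

**Theorem 3.** *Let $s$ have degree $\Delta$, let all reload times be at most $c$, and let $0<\delta\le1$. If $v$ is reachable, then some connected set $B$ containing $s$ and $v$ satisfies*
$$(1-\delta)\operatorname{traps}(B)\le\operatorname{safe}(B)+\frac{3\Delta(c+1)}{\delta^2}.$$

*Proof.* Let $\operatorname{safe}_v(X)$ count the safe vertices $u\in X$ with $\operatorname{first}(u)<\operatorname{first}(v)$. By induction on $\operatorname{first}(v)$, we prove the inequality with $\operatorname{safe}_v$ in place of $\operatorname{safe}$. Take a lean plan for $v$ ending in round $\operatorname{first}(v)$. Then $\operatorname{safe}_v(A_i)$ counts every safe vertex of $A_i\setminus\{v\}$.

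Suppose first that $\operatorname{safe}_v(A_i)>(1-\delta)\operatorname{traps}(A_i)$ for some $i\ge1$. Choose a safe $u\in A_i\setminus\{v\}$ minimizing $\operatorname{first}(u)$, and let $B_u$ be its set from the induction. The vertices counted by $\operatorname{safe}_u(B_u)$ are distinct from those counted by $\operatorname{safe}_v(A_i)$. Adding the two inequalities shows that $B=B_u\cup A_i$ works.

Otherwise, let $K_i$ be the total number of eliminations after round $T_i$. The assets alive in round $T_i$, including those on $s$, number $K_i+1$. For $i\ge1$, none of them is on $v$. Lemma 5 therefore gives
$$K_i\le I_i+\operatorname{safe}_v(A_i)+K_{i+1}-K_i\le I_i+(2-\delta)K_{i+1}-K_i .$$
Thus $K_i\le(1-\delta/2)K_{i+1}+I_i/2$.

Let $a\ge1$ be the least index with $I_a>0$. At most $\Delta$ assets leave $s$ per round, so $I_{a+l}\le\Delta p(l+1)$. The sequence $K_i$ is bounded, and iterating yields
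$$K_{a+1}\le\frac{\Delta p}{2}\sum_{l\ge0}(l+2)(1-\delta/2)^l\le\frac{3\Delta p}{\delta^2}.$$
The set $B=A_a\cup\{s\}$ is connected and contains at most $K_{a+1}$ traps. ∎

In $G_n(\theta)$ the start has degree $n$, so Theorem 3 is too weak to match Theorem 2. We need to show that a slab which passes many assets consumes proportionally many.

**Theorem 4.** *Let $\theta<\theta^*$ and $0<\zeta<1$. With high probability, $G_n(\theta)$ is impassable whenever all reload times are at most $(1-\zeta)\mu(\theta)\,n/\ln n$.*

*Proof.* Put $c=\lfloor(1-\zeta)\mu n/\ln n\rfloor$ and $\eta=\zeta/2$, so that $(1-\eta)^2>1-\zeta$. Let $n$ be large, and assume the events in Lemma 1(1) and (2). Suppose that there is a lean plan for a vertex $v$ in column $n$. Such a plan does not visit $t$.

Let $a$ be the least index with $|A_a|\ge c$. The connected set $A_{a-1}$ contains $v$ and is too small to meet column $1$. Hence $I_{a-1}=0$, and
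$$I_i\le np\,(i-a+1)\qquad(i\ge a).\tag{1}$$

Regard $s$ as column $0$. Let $F_i(x)$ be the number of moves after round $T_i$ from column $x$ to column $x+1$, minus the number in the opposite direction. Then $F_i(0)=I_i$, and $F_i(x)=0$ for $x\ge n$.

Consider a *slab* $S$ formed by columns $x+1,\dots,y$, where $y$ may exceed $n$. Define
$$M_i(S)=e_{i+1}(S)+\operatorname{safe}(A_i\cap S),\qquad Q_i(S)=e_{i+1}(S)-\operatorname{safe}(A_i\cap S).$$
Call a component of $A_i\cap S$ *small* if it has fewer than $\ell_0$ vertices, and let $U_i(S)$ be the total size of the small components. By Lemma 5(2), $|A_i\cap S|\le M_i(S)$.

The net inflow into $S$ is at least the number of eliminations in $S$, minus the number of assets alive there in round $T_i$. Lemma 5(3) gives
$$F_i(x)-F_i(y)\ge Q_i(S)-2\bigl(e_{i+1}(S)-e_i(S)\bigr).\tag{2}$$
We bound $Q_i(S)$ in two ways.

**Claim 1.** $Q_i(S)\ge\varepsilon M_i(S)-2U_i(S)$.

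*Proof.* Let $d=e_{i+1}(S)-\operatorname{traps}(A_i\cap S)\ge0$. Then $Q_i(S)=d+\operatorname{def}(A_i\cap S)$ and $M_i(S)=d+|A_i\cap S|$. Apply Lemma 1(1) to the components that are not small, and use $\operatorname{def}(X)\ge-|X|$ for the others. ◀

**Claim 2.** *If $y-x=\ell$, then*
$$Q_i(S)\ge(1-\eta)\mu\ell\,\frac{F_i(y)-M_i(S)}{c}-U_i(S).$$

*Proof.* Let $W$ count the assets that are in a column at most $x$ in round $T_i$ and later enter column $y+1$. Each asset contributes at most $1$ to $F_i(y)$, and at most $M_i(S)$ assets start inside $S$. Hence $W\ge F_i(y)-M_i(S)$.

The walk of each of these $W$ assets contains a path in $A_i\cap S$ from the first to the last column of $S$, along which the asset is alive. By Lemma 5(2), a trap $u$ lies on at most $c\,e_{i+1}(u)$ of these paths.

Give each path weight $1/c$. This is a flow of value $W/c$ that respects the integer capacities $e_{i+1}(u)$ on traps; safe vertices are uncapacitated. By integrality of flows, there is a multiset of at least $W/c$ crossing paths in $A_i\cap S$ that uses each trap $u$ at most $e_{i+1}(u)$ times.

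Grow these paths into connected sets. As long as an uncovered vertex of $A_i\cap S$ is adjacent to one of the sets, add it to exactly one such set. Each resulting set has deficit at least $(1-\eta)\mu\ell$ by Lemma 1(2). The vertices still uncovered form whole components, whose total deficit is at least $-U_i(S)$.

The sum of all these deficits counts each trap $u$ at most $e_{i+1}(u)$ times and each safe vertex of $A_i\cap S$ at least once. It is therefore at most $Q_i(S)$. ◀

The last term of (2) accounts for traps triggered shortly before round $T_i$. We remove it by averaging over time. Put $z=1-\eta\varepsilon/8$, and write
$$F=\sum_{i\ge a}z^{i-a}F_i,$$
and likewise for $M$ and $U$. All the sequences are bounded, and summation by parts gives
$$\sum_{i\ge a}z^{i-a}\bigl(e_{i+1}(S)-e_i(S)\bigr)\le(1-z)M(S).$$

Let $\beta=(1-\eta)^2\mu\ell/c$, which tends to $0$. Combine Claims 1 and 2 with weights $\eta$ and $1-\eta$, substitute into (2), and sum over $i$ with weights $z^{i-a}$. Since $\beta+2(1-z)\le\eta\varepsilon/2$, every slab of width $\ell$ satisfies
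$$F(x)-(1+\beta)F(y)\ge\tfrac{\eta\varepsilon}{2}M(S)-2U(S).\tag{3}$$
Claim 1 alone gives (3) with $\beta$ replaced by $0$ for a slab of any width.

It remains to remove the term $U$, which we do by averaging over space. For $\xi\in[\ell]$, cut the grid after columns $\xi,\xi+\ell,\xi+2\ell,\dots$, obtaining slabs $S_0,S_1,\dots$. Apply (3) to each, with $0$ in place of $\beta$ for $S_0$. Give $S_0$ the weight $\lambda_0=1$, and give $S_r$ the weight $\lambda_r=(1+\beta)^{r-1}$ for $r\ge1$. The left sides telescope:
$$F(0)\ge\sum_{r\ge0}\lambda_r\Bigl(\tfrac{\eta\varepsilon}{2}M(S_r)-2U(S_r)\Bigr).\tag{4}$$

Put $\omega(y)=(1+\beta)^{y/\ell}$. If column $y$ lies in $S_r$, then $\omega(y)/2\le\lambda_r\le\omega(y)$. Write $M(y)$ for the value of $M$ on column $y$.

For $i\ge a$, the set $A_i$ is connected and has more than $\ell_0$ vertices. A small component of $A_i\cap S_r$ must therefore touch a cut, and it lies within $\ell_0$ columns of that cut. Thus $U(S_r)$ is at most the sum of $M(y)$ over such columns of $S_r$. A given column is this close to a cut for at most $2\ell_0$ values of $\xi$. Averaging (4) over $\xi$ gives
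$$F(0)\ge\Bigl(\frac{\eta\varepsilon}{4}-\frac{4\ell_0}{\ell}\Bigr)\sum_{y=1}^n\omega(y)M(y)\ge\frac{\eta\varepsilon}{8}\,c\,\omega(n-c).$$
The last step uses that $A_a$ has at least $c$ vertices in the last $c$ columns.

By (1), $F(0)\le np/(1-z)^2$. Hence $\omega(n-c)=O(n)$. However,
$$\ln\omega(n-c)=(1-o(1))\frac{\beta n}{\ell}=\Bigl(\frac{(1-\eta)^2}{1-\zeta}-o(1)\Bigr)\ln n,$$
and the coefficient of $\ln n$ tends to a limit greater than $1$. This is a contradiction. ∎

## 7 Conclusions

We determined when an unlimited fleet can cross a random square minefield, for every density except $\theta^*$. Above $\theta^*$, a constant reload time is enough for the planner. Below it, the required reload time is asymptotic to $\mu(\theta)n/\ln n$. Any plan, however it times its sacrifices, gains only a lower-order term over stocking depots and regrouping platoons.

Three questions remain. What reload time is needed at $\theta=\theta^*$? How does the constant in Theorem 1 behave as $\theta$ decreases to $\theta^*$? Finally, the stocking in our strategies is recursive and can be very expensive. What reload time is needed if the fleet must have polynomial size?

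## References

[1] H. Ani, M. Coulombe, E. D. Demaine, J. Diomidova, T. Gomez, D. Hendrickson, and J. Lynch. Complexity of motion planning of arbitrarily many robots: Gadgets, Petri nets, and counter machines. arXiv:2306.01193, 2023.

[2] G. I. Bell, D. S. Hirschberg, and P. Guerrero-García. The minimum size required of a solitaire army. *Integers* 7, 2007. arXiv:math/0612612.

[3] J. T. Cox, A. Gandolfi, P. S. Griffin, and H. Kesten. Greedy lattice animals I: Upper bounds. *Ann. Appl. Probab.* 3:1151–1169, 1993.

[4] A. Dembo, A. Gandolfi, and H. Kesten. Greedy lattice animals: Negative values and unconstrained maxima. *Ann. Probab.* 29:205–241, 2001.

[5] N. J. Fine. The jeep problem. *Amer. Math. Monthly* 54:24–31, 1947.

[6] A. Gandolfi and H. Kesten. Greedy lattice animals II: Linear growth. *Ann. Appl. Probab.* 4:76–107, 1994.

[7] G. Grimmett. *Percolation*. Second edition, Springer, 1999.

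[8] J. M. Hammersley and D. J. A. Welsh. First-passage percolation, subadditive processes, stochastic networks, and generalized renewal theory. In *Bernoulli, Bayes, Laplace Anniversary Volume*, 61–110. Springer, 1965.

[9] A. Hammond. Greedy lattice animals: Geometry and criticality. *Ann. Probab.* 34:593–637, 2006.

[10] A. Kaczmarczyk, Š. Schierreich, N. A. Tanujaya, and H. Xu. Optimal path planning in hostile environments. In *Proc. ICAPS*, 2026. arXiv:2603.18958.

[11] C. G. Phipps. The jeep problem: A more general solution. *Amer. Math. Monthly* 54:458–462, 1947.

[12] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81:73–205, 1995.

## Appendix A: Omitted Proofs

**Proof of Proposition 1.** An animal with $m$ sites containing the origin is covered by a walk of $2(m-1)$ steps from the origin, so there are at most $16^m$ such animals. Each has at least $m/3$ safe sites with probability at most $2^m\theta^{m/3}$. Hence $\nu(\theta)\ge1/3$ for $\theta<32^{-3}$, and $\theta^*>0$.

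For the upper bound, walk right or up from the origin, stepping onto a safe site whenever one is available. The steps inspect disjoint pairs of sites, so the safe fraction of the path tends to $1-(1-\theta)^2$. This exceeds $1/2$ when $\theta>1-1/\sqrt2$, and then $\nu(\theta)<0$.

Let $\theta<\theta'$. We obtain density $\theta'$ by making each trap safe independently with probability $q=(\theta'-\theta)/(1-\theta)$. Applying this to an optimal $m$-site animal and taking expectations gives
$$\nu(\theta')\le(1-q)\nu(\theta)-q.$$
Since $\nu\ge-1$, the function $\nu$ is nonincreasing. Moreover, $\nu(\theta)\le0$ implies $\nu(\theta')<0$. Both sign claims follow. ∎

**Proof of Lemma 1.** We use Talagrand's concentration inequality [12] in the following form. If $f$ is a convex or concave function of independent $\pm1$-valued variables and is $\sqrt m$-Lipschitz in the Euclidean norm, then
$$\Pr(|f-\mathbb Ef|\ge u)\le C\exp\bigl(-u^2/(Cm)\bigr)$$
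for an absolute constant $C$. This applies to the minimum deficit over any finite family of sets of size at most $m$. Below, $C$ may change and may depend on $\theta$ and $\eta$.

Apply the inequality to the minimum in Fact 1, whose mean is $(2\varepsilon+o(1))m$. Summing over sizes gives
$$\Pr\bigl(\text{some animal }X\ni0\text{ has }|X|\ge m\text{ and }\operatorname{def}(X)<\varepsilon|X|\bigr)\le Ce^{-m/C}.\tag{5}$$
A union bound over $n^2$ sites proves (1).

A straight path shows that $a_k\le k$. By (5), the largest animal through the origin with deficit at most $k$ has size at least $m$ with probability at most $Ce^{-m/C}$, whenever $m>k/\varepsilon$. Thus $a_k$ is attained and integrable, and the maximum size of a minimizer has second moment $O(k^2)$.

Start a second minimizer immediately to the right of a site in the last column of the first. The two strips are disjoint and independent, so $\mathbb Ea_{k+l}\le\mathbb Ea_k+\mathbb Ea_l$. Hence $\mu$ exists and equals $\inf_k\mathbb Ea_k/k\le1$. By (5), $a_k\ge\varepsilon k$ outside an event of exponentially small probability. By Cauchy–Schwarz, that event contributes $o(1)$ to the mean. So $\mu\ge\varepsilon$.

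Let $a'_\ell$ be defined as $a_\ell$, but using only animals with at most $\ell/\varepsilon$ sites. Then $\mathbb Ea'_\ell\ge\mathbb Ea_\ell\ge\mu\ell$, and $a'_\ell=a_\ell$ except with probability $Ce^{-\ell/C}$. Concentration of $a'_\ell$ now gives
$$\Pr\bigl(a_\ell<(1-\eta)\mu\ell\bigr)\le Ce^{-\ell/C}.$$
A union bound over starting sites proves (2).

For (3), choose $k_0$ with $\mathbb Ea_{k_0}\le(1+\eta/2)\mu k_0$. Select uniformly at random a minimizer together with one of its sites in the last column. The row $Y$ of this site is integrable and symmetric about $0$.

Concatenate $q$ independent copies as above, and return to row $0$ along one further column. With $k=qk_0+1$, this gives an animal $X$ in the strip of width $k$ that contains $(0,0)$ and $(k-1,0)$ and satisfies
$$\operatorname{def}(X)\le\sum_{j=1}^q a_{k_0}^{(j)}+\Bigl|\sum_{j=1}^qY^{(j)}\Bigr|+1 .$$
By the law of large numbers in $L^1$, we have $\mathbb E[\operatorname{def}(X)^+]<(1+\eta)\mu k$ for large $q$.

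Fix such a $q$. The animal $X$ is finite, so it lies in the rectangle once $h$ is large enough. Since $D^+\le k$ always holds,
$$\mathbb E[D^+]\le\mathbb E[\operatorname{def}(X)^+]+k\Pr(X\text{ leaves the rectangle}).$$
For large $h$, the right side is at most $(1+\eta)\mu k$. ∎
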